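# Blocked Randomized Low Rank Approximation: Error Bounds in Decreasing Precision and a Low Precision Power Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blocked randomized algorithms approximate a matrix by repeatedly sketching and deflating a residual, and it has been proposed to lower the working precision as the residual shrinks. We give a priori error bounds for this process, for the Householder form of the algorithm with well conditioned, rotation invariant test matrices and worst-case rounding errors (without underflow or overflow). The bounds hold for every matrix, block size, and number $q$ of power iterations. They show that each singular value of the computed error inherits, up to a loss $\eta$ in probability, the tail bounds obtained by applying the exact, unblocked Gaussian rangefinder to the $(2q+1)$st powers of the singular values. Rounding contributes an additive term, equal to the absolute error per block times a low degree polynomial in the dimensions, $q$, and $1/\eta$. We then show that the power iterations can be run in a precision that is independent of both the tolerance and the singular values. The price is a factor $1+\theta$ in the bound and, for block sizes greater than one, a number of extra blocks that is logarithmic in the required accuracy. The number of bits needed is logarithmic in the dimensions, $q$, $1/\theta$, and $1/\eta$.

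**Key words.** randomized algorithms, low rank matrix approximation, fixed-precision problem, deflation, power iteration, rounding error analysis, mixed precision algorithm

**AMS subject classifications.** 65G50, 65F55, 68W20

## 1. Introduction

The randomized rangefinder is a standard way to approximate a matrix $A\in\mathbb{R}^{m\times n}$, $m\ge n\ge 2$, by a product $QB$ in which $Q$ has a few orthonormal columns [9]. In the fixed-precision problem the user specifies a tolerance and the rank is unknown. Martinsson and Voronin [13] solve this problem by building $Q$ a block at a time, each block coming from a short power iteration on the current residual. Connolly, Higham, and Pranesh [5] proposed lowering the precision as the residual decreases. In their experiments this never increased the number of blocks.

Algorithm 1.1 is a version of their method with two changes. It holds $Q$ as a product of Householder matrices, as in [3], [15], so that no reorthonormalization is needed. It also allows a separate precision for the power iteration. The function $\mathtt{qr}(\cdot,0)$ returns the thin orthonormal factor from Householder QR factorization.

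> **Algorithm 1.1** Given $A\in\mathbb{R}^{m\times n}$, an absolute tolerance $\epsilon$, a block size $b$, and an integer $q\ge0$, compute $A\approx QB$ using precisions $u_i$ and $u_i'$.
>
> 1: $A_0=A$
> 2: **for** $i=1,2,\dots$ **do**
> 3: $\quad$ Draw a random $\Omega_i\in\mathbb{R}^{n\times b}$ and set $X=\Omega_i$.
> 4: $\quad$ Repeat $q$ times, at precision $u_i'$: $X=\mathtt{qr}(A_{i-1}X,0)$, $X=\mathtt{qr}(A_{i-1}^TX,0)$.
> 5: $\quad$ Form $A_{i-1}X$ and factorize it as $H_i\left[\begin{smallmatrix}R_i\\0\end{smallmatrix}\right]$ by Householder QR, at precision $u_i$.
> 6: $\quad$ $\left[\begin{smallmatrix}B_i\\A_i\end{smallmatrix}\right]=H_i^TA_{i-1}$ at precision $u_i$, where $B_i$ has $b$ rows.
> 7: $\quad$ If $\|A_i\|_F\le\epsilon$ then quit.
> 8: **end for**
> 9: $Q$ is the first $ib$ columns of $H_1\operatorname{diag}(I,H_2)\cdots\operatorname{diag}(I,H_i)$, and $B=[B_1^T\ \cdots\ B_i^T]^T$.

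We wish to know how small the computed residual is after $t$ blocks, since this determines the rank and the cost. Standard backward error analysis shows that $\|A-QB\|$ is close to the norm of the computed $A_t$. Buttari, Mary, and Pacteau [3] obtain a bound of this kind for truncated QR factorization in decreasing precision. Such a bound does not say whether $A_t$ is small.

The obstacle is feedback. An error in one residual changes all the later subspaces, and a bound that loses a constant factor per block is exponential in $t$. The argument for linear growth in [5, sect. 3.1] does not account for this, as it identifies the projector belonging to a perturbed residual with the one belonging to the exact residual. Moreover, the rounding errors depend on the test matrices, and the equivalence of the blocked and unblocked algorithms in exact arithmetic [13, Prop. 4.1] is for $q=0$ only.

Other finite precision results address different settings. Those in [4], [14] concern Nyström approximations. The analyses of the noisy power method in [2], [10] treat a single block that is at least as wide as the target rank $k$, and require errors that are small relative to a singular value gap or to $\sigma_{k+1}$. The stability analysis in [12] is for a deflation method that iterates each vector to convergence, with a number of bits that depends on the condition number.

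We compare the computed run, in distribution, with an exact and unblocked one. Let $\sigma_1\ge\cdots\ge\sigma_n$ be the singular values of $A$, let $P_Y$ be the orthogonal projector onto $\operatorname{range}(Y)$, and define

$$E_r=(I-P_{D^rG})D^r,\qquad D=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\qquad G\in\mathbb{R}^{n\times\ell}\ \text{Gaussian}.\tag{1.1}$$

Throughout, $p=2q+1$. The singular values of $E_1$ are distributed as those of the error of the basic rangefinder with $\ell$ samples. The bounds for the power scheme in [9, sect. 10.4] are obtained by bounding $\|E_p\|_2^{1/p}$.

Our first result is as follows. Suppose that $u_i'=u_i$ is chosen so that each step makes an absolute error of at most $\delta$, and let $\ell=tb$. Under the assumptions stated in section 2, for all $\tau\ge0$ and $\eta\in(0,1)$,

$$\Pr\Big(\|A-QB\|_2>\tau+29\,tp^2\ell n^{1/2}\delta/\eta\Big)\le\Pr\big(\|E_p\|_2^{1/p}>\tau\big)+\eta.\tag{1.2}$$

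No gap or condition number appears, and $b$ can be far smaller than the rank. The unit roundoffs may exceed the relative tolerance, which is ruled out in [5, sect. 3.3].

Our second result is that line 4, which accounts for $2q$ of the $2q+3$ large matrix products in a block, does not have to follow the tolerance at all. A similar bound holds with one fixed precision $u_i'=u'$, even if the errors on line 4 are arbitrarily large compared with the final error. When $b>1$ this requires logarithmically many extra blocks.

We prove (1.2), and its counterparts for the other singular values and the Frobenius norm, in section 2. Section 3 treats the low precision power iteration and examines the sharpness of the results. Section 4 contains concluding remarks.

## 2. Rounding error analysis

We use the standard model of floating-point arithmetic [11, sect. 2.2] and assume that there is no underflow or overflow. We write $\widetilde\gamma_k=cku/(1-cku)$, where $c$ is a small constant and $u$ is the unit roundoff. From now on $A_i$ and $B_i$ denote computed matrices. We take the norms $\|A_i\|_F$ as known, and we analyze a prescribed number of blocks, ignoring the stopping test.

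We assume that each $\Omega_i$ is independent of the preceding computation, has a distribution invariant under left multiplication by orthogonal matrices, and satisfies $\kappa_2(\Omega_i)\le10$. A Gaussian matrix qualifies if it is redrawn whenever the last condition fails. For $b\le n/4$ a redraw has probability at most $2e^{-n/32}$ [6, Thm. II.13].

Let $H$ be the exactly orthogonal matrix defined by the stored Householder vectors from the QR factorization of a matrix $Y$ with $b$ columns and at most $m$ rows. Then [11, Lem. 19.3, Thm. 19.4]

$$Y+\Delta Y=H\begin{bmatrix}R\\0\end{bmatrix},\quad \mathrm{fl}(H^TC)=H^T(C+\Delta C),\qquad \|\Delta Y\|_F\le\widetilde\gamma_{mb}\|Y\|_F,\quad\|\Delta C\|_F\le\widetilde\gamma_{mb}\|C\|_F,\tag{2.1}$$

and likewise for $\mathrm{fl}(HC)$. (The orthogonal matrix used in [11] is within $\widetilde\gamma_{mb}$ of $H$, which affects only $c$.) We interpret each $H_i$ in this way, so $Q$ has exactly orthonormal columns.

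**Lemma 2.1.** *There is a constant $c_0$ such that the following holds with $f=c_0mb^{3/2}$, provided that $fu_i\le1$ and $fu_i'\le1$. We have $\left[\begin{smallmatrix}B_i\\A_i\end{smallmatrix}\right]=H_i^T(A_{i-1}+\Delta_0)$, and the span of the first $b$ columns of $H_i$ contains the range of*

$$Y=(A_{i-1}+\Delta_p)(A_{i-1}^T+\Delta_{p-1})\cdots(A_{i-1}+\Delta_1)\Omega_i,\tag{2.2}$$

*where $\|\Delta_s\|_F\le fu_i\|A_{i-1}\|_F$ for $s=0,p$ and $\|\Delta_s\|_F\le fu_i'\|A_{i-1}\|_F$ for $0<s<p$.*

*Proof.* The first assertion follows from (2.1). For the second, let $C$ be $A_{i-1}$ or $A_{i-1}^T$ and let $\kappa_2(X)\le10$. Rounding $C$ and $X$, multiplying them [11, sect. 3.5], and factorizing the product gives $CX+E=H\left[\begin{smallmatrix}R\\0\end{smallmatrix}\right]$ with $\|E\|_F\le\widetilde\gamma_{mb}\|C\|_F\|X\|_F$. The left-hand side is $(C+EX^+)X$, and $\|EX^+\|_F\le10b^{1/2}\widetilde\gamma_{mb}\|C\|_F$. This covers line 5.

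On line 4 the thin factor is formed explicitly, and it equals $X'=(I+F)H(:,1\colon b)$ with $\|F\|_F\le b^{1/2}\widetilde\gamma_{mb}$. Hence $\kappa_2(X')\le10$ and $X'R=(I+F)(C+EX^+)X=(C+\Delta)X$, with $\Delta$ of the stated size. Composing the resulting $p$ inclusions of ranges gives (2.2). ∎

Given $\delta>0$, we choose the precisions so that

$$fu_i\le\min\big(1,\ \delta/\|A_{i-1}\|_F\big).\tag{2.3}$$

Summing the backward errors $\Delta_0$ shows that after $t$ blocks

$$\sigma_j(A-QB)\le\sigma_j(A_t)+t\delta,\qquad\|A-QB\|_F\le\|A_t\|_F+t\delta.\tag{2.4}$$

It remains to bound $A_t$. The next definition records all that we will use about the computation. It allows the block size to vary, which will be needed in section 3.

**Definition 2.2.** *A $\delta$-run is a sequence $A_0=A,A_1,\dots,A_t$ of random matrices with $n$ columns, adapted to a filtration $(\mathcal F_i)$, with the following properties for each $i$. The block size $b_i\ge0$ is determined by $\mathcal F_{i-1}$. Given $\mathcal F_{i-1}$, the range of $\Omega_i\in\mathbb{R}^{n\times b_i}$ is a uniformly distributed subspace of dimension $b_i$. Almost surely,*

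$$\sigma_j(A_i)\le\sigma_j\big((I-P_Y)A_{i-1}\big)+\delta\quad\text{for all }j,\tag{2.5}$$

*for some $Y$ of the form (2.2) with $\|\Delta_s\|_2\le\delta$, $s=1\colon p$. We write $\ell_i=b_1+\cdots+b_i$.*

The $\Delta_s$ may depend on $\Omega_i$ and on the past in any way. By Lemma 2.1, Algorithm 1.1 with (2.3) and $u_i'=u_i$ produces a $\delta$-run with $b_i=b$.

### 2.1. The exact rangefinder

We regard spectra as nonincreasing sequences padded with zeros. Inequalities between sequences, and functions of them, are taken componentwise. The sequence $\mathbf 1_N$ consists of $N$ ones followed by zeros.

For a positive semidefinite $M$, let $S(M,G)=M^{1/2}(I-P_{M^{1/2}G})M^{1/2}$. Equivalently,

$$z^TS(M,G)z=\min_{y\in\operatorname{range}(G)}(z+y)^TM(z+y).\tag{2.6}$$

Let $\mathcal R(v,G)$ be the spectrum of $S(\operatorname{diag}(v),G)$. Rows of $G$ that correspond to zeros of $v$ do not affect it. We write $\mathcal R_k(v)$ when $G$ is Gaussian with $k$ columns and as many rows as needed. Thus $\mathcal R_0(v)=v$, and $\mathcal R_\ell(\sigma^{2r})$ is the sequence of squared singular values of $E_r$.

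We first bound the projector that solves (2.6), uniformly in $M$. We will repeatedly use the identity $\|I-Z\|_2=\|Z\|_2$, valid for projectors $Z\ne0,I$ [16].

**Lemma 2.3.** *Let $M\in\mathbb{R}^{N\times N}$ be positive semidefinite of rank at least $k$, where $1\le k\le N-2$. Let $W\in\mathbb{R}^{N\times k}$ be uniformly distributed with orthonormal columns, and let $Z=W(W^TMW)^{-1}W^TM$. Then for all $L>0$,*

$$\Pr(\|Z\|_2>L)\le1.6\,k(N-k)^{1/2}/L.$$

*Proof.* Let $w_i$ be the $i$th column of $W$, let $W_{-i}$ hold the other columns, and let $S_i=S(M,W_{-i})$, which is nonzero. Minimizing in (2.6) over the other columns first shows that the $i$th row of $(W^TMW)^{-1}W^TM$ is $w_i^TS_i/(w_i^TS_iw_i)$. Its squared norm is at most

$$\|S_i\|_2/(w_i^TS_iw_i)\le\zeta_i^{-2},$$

where $\zeta_i$ is the component of $w_i$ along a dominant unit eigenvector of $S_i$.

This eigenvector is determined by $W_{-i}$ and is orthogonal to its columns. So $\zeta_i$ is distributed as one coordinate of a uniform unit vector in $\mathbb{R}^{N-k+1}$, and its density is at most $((N-k)/(2\pi))^{1/2}$. Therefore

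$$\Pr(\|Z\|_2>L)\le\Pr\Big(\sum_i\zeta_i^{-2}>L^2\Big)\le\sum_i\mathbb E\min\big(1,(L\zeta_i)^{-2}\big)\le k\Big(\frac{N-k}{2\pi}\Big)^{1/2}\frac4L.\qquad∎$$

For $M=\operatorname{diag}(I_k,0)$ we have $Z=WW_1^{-1}[I_k\ 0]$, where $W_1$ is the leading $k\times k$ block of $W$. So the lemma also bounds $\|W_1^{-1}\|_2$.

Parts (a)–(c) of the next lemma follow from classical properties of Schur complements [1]. Such properties, and monotonicity in the singular values, have been used for the exact rangefinder in [8], [17], [18].

**Lemma 2.4.** *Let $a,\beta>0$. In (a), (b), and (d) use the same Gaussian matrix on both sides.*

*(a) $\mathcal R_k(av)=a\mathcal R_k(v)$, and $v\le v'$ implies $\mathcal R_k(v)\le\mathcal R_k(v')$.*

*(b) If $v$ has at most $N$ nonzero entries, where $N\ge k$, then $\mathcal R_k(v)+\beta\mathbf 1_{N-k}\le\mathcal R_k(v+\beta\mathbf 1_N)$.*

*(c) With independent Gaussian matrices, $\mathcal R_k(\mathcal R_b(v))$ is distributed as $\mathcal R_{k+b}(v)$.*

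*(d) If $v$ has at most $n$ nonzero entries and $\ell\ge1$ then, except with probability $1.6\,\ell n^{1/2}/L$,*

$$\mathcal R_\ell(v+\beta\mathbf 1_{n+\ell})\le\mathcal R_\ell(v)+\beta L^2\mathbf 1_n.$$

*Proof.* Let $M=\operatorname{diag}(v)$. Part (a) is immediate from (2.6).

For (b), work in $\mathbb{R}^N$. By (2.6), $S(M+\beta I,G)\succeq S(M,G)+\beta(I-P_G)$, and $S(M,G)$ vanishes on $\operatorname{range}(G)$.

For (c), minimizing in two stages gives $S(M,[G_1\ G_2])=S(S(M,G_1),G_2)$, and $G_2$ remains Gaussian in an eigenbasis of $S(M,G_1)$.

For (d), work in $\mathbb{R}^{n+\ell}$ and let $M_\omega=M+\omega I$ with $\omega>0$. The minimizing $z+y$ in (2.6) for $M_\omega$ is $(I-Z)z$, with $Z$ as in Lemma 2.3. Using this vector as a candidate for $M+\beta I$ gives

$$S(M+\beta I,G)\preceq S(M_\omega,G)+\beta\|Z\|_2^2I.$$

The left-hand side has rank $n$. By Lemma 2.3, (d) holds with $\mathcal R_\ell(v+\omega\mathbf 1_{n+\ell})$ in place of $\mathcal R_\ell(v)$. By (2.6), that sequence decreases to $\mathcal R_\ell(v)$ as $\omega\downarrow0$. ∎

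Part (b) is what will prevent the errors from compounding. It says that raising the spectrum after a block does no more harm than raising it by the same amount before the block.

### 2.2. One block

We now show that an inexact block is dominated by one exact step without power iteration, applied to a transformed and slightly raised spectrum. Fix an integer $r$ with $1\le r\le p$, and for $c\ge0$ define the increasing function

$$\phi_c(x)=\frac1{x^{-2r}+cx^{-2}},\qquad\phi_c(0)=0.$$

In exact arithmetic $\phi_0(x)=x^{2r}$ would suffice. The second term accounts for errors made late in the power iteration, which are not damped by further multiplications. The following lemma is deterministic.

**Lemma 2.5.** *Let $A_{i-1}=U\Sigma V^T$ be a full SVD, and suppose that (2.2) and (2.5) hold with $\|\Delta_s\|_2\le\delta$. Put*

$$x=(\sigma(A_{i-1})-2p\delta)_+,\qquad x'=(\sigma(A_i)-2p\delta)_+,\qquad\delta_1=(2p+1)\delta.$$

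*If $c\ge0$, $\alpha,\beta>0$, and $\alpha\beta\ge r^2\delta_1^2$, then*

$$\phi_{c+2\alpha}(x')\le(1+\alpha)\,\mathcal R\big((1+\beta)\phi_c(x)+\beta\mathbf 1_n,\ V^T\Omega_i\big).\tag{2.7}$$

*Proof.* Fix $j$ with $y:=x_j'>0$. By (2.5), there is a $j$-dimensional subspace orthogonal to $\operatorname{range}(Y)$ on which

$$\|A_{i-1}^Tz\|_2\ge(y+(2p-1)\delta)\|z\|_2.$$

For $z_0\ne0$ in this subspace, apply the transposed factors of (2.2) in turn:

$$z_1=(A_{i-1}+\Delta_p)^Tz_0,\quad z_2=(A_{i-1}^T+\Delta_{p-1})^Tz_1,\quad\dots,\quad z_p=(A_{i-1}+\Delta_1)^Tz_{p-1}.$$

Then $\Omega_i^Tz_p=Y^Tz_0=0$.

We first bound the ratios $\rho_s=\|z_s\|_2/\|z_{s-1}\|_2$ from below. We have $\rho_1\ge y+2(p-1)\delta$. With $C$ equal to $A_{i-1}$ or its transpose, $z_s=Cz_{s-1}+d_s$ and $z_{s+1}=C^Tz_s+d_{s+1}$, where $\|d_s\|_2\le\delta\|z_{s-1}\|_2$. Hence

$$\|z_{s-1}\|_2\|z_{s+1}\|_2\ge z_{s-1}^Tz_{s+1}=(z_s-d_s)^Tz_s+z_{s-1}^Td_{s+1}\ge\|z_s\|_2^2-2\delta\|z_{s-1}\|_2\|z_s\|_2.$$

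So $\rho_{s+1}\ge\rho_s-2\delta$, and $\rho_s\ge y$ for $s=1\colon p$. In particular, the linear map $z_0\mapsto z_p$ is injective, and its image is a $j$-dimensional subspace orthogonal to $\operatorname{range}(\Omega_i)$. Normalizing so that $\|z_p\|_2=1$, we have

$$\|z_{p-s}\|_2\le y^{-s},\qquad s=0\colon p.\tag{2.8}$$

Next, obtain $\bar A$ from $A_{i-1}$ by replacing its singular values with $x$, and let $\Gamma=\bar A^T\bar A$. Since $\|A_{i-1}-\bar A\|_2\le2p\delta$, each $z_s$ equals $\bar A^Tz_{s-1}$ or $\bar Az_{s-1}$ plus a vector $e_s$ with $\|e_s\|_2\le\delta_1\|z_{s-1}\|_2$. Unrolling the last $k\le p$ steps gives

$$z_p=C_kz_{p-k}+\sum_{s=0}^{k-1}C_se_{p-s},$$

where $C_s=\bar A^T\bar A\bar A^T\cdots$ has $s$ factors, so that $C_sC_s^T=\Gamma^s$. If $z=Jw$ and $J$ has full row rank then $z^T(JJ^T)^{-1}z\le\|w\|_2^2$. Taking $J=[C_k\ \ \omega^{1/2}C_{k-1}\ \cdots\ \omega^{1/2}C_0]$ with $\omega>0$ and using (2.8), we obtain

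$$z_p^T\Big(\Gamma^k+\omega\sum_{s=0}^{k-1}\Gamma^s\Big)^{-1}z_p\le y^{-2k}+\frac{\delta_1^2}\omega\sum_{s=1}^ky^{-2s}.\tag{2.9}$$

We use (2.9) twice. First take $k=r$ and $\omega=\beta/r$. In the two sums $\Gamma^s\preceq\Gamma^r+I$ and $y^{-2s}\le y^{-2r}+y^{-2}$, so

$$z_p^T\big((1+\beta)\Gamma^r+\beta I\big)^{-1}z_p\le(1+\alpha)y^{-2r}+\alpha y^{-2}.\tag{2.10}$$

If $c>0$, take also $k=1$ and $\omega=c\beta$, and multiply by $c$:

$$z_p^T(\Gamma/c+\beta I)^{-1}z_p\le(c+\alpha)y^{-2}.\tag{2.11}$$

The function $\psi(w)=w/(1+\beta+\beta w)$ is subadditive on $[0,\infty]$. Therefore, for every scalar $\lambda\ge0$,

$$\frac1{(1+\beta)\phi_c(\lambda)+\beta}=\psi(\lambda^{-2r}+c\lambda^{-2})\le\frac1{(1+\beta)\lambda^{2r}+\beta}+\frac1{\lambda^2/c+\beta},$$

where the last term is omitted if $c=0$. Let $M=V\operatorname{diag}((1+\beta)\phi_c(x)+\beta\mathbf 1_n)V^T$. By (2.10) and (2.11),

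$$z_p^TM^{-1}z_p\le(1+\alpha)y^{-2r}+(c+2\alpha)y^{-2}\le(1+\alpha)/\phi_{c+2\alpha}(y).$$

Finally, for any $w\in\operatorname{range}(\Omega_i)$ the Cauchy–Schwarz inequality gives

$$1=\big(z_p^T(z_p+w)\big)^2\le(z_p^TM^{-1}z_p)\,(z_p+w)^TM(z_p+w).$$

So $z_p^TS(M,\Omega_i)z_p\ge\phi_{c+2\alpha}(y)/(1+\alpha)$ for all unit vectors $z_p$ in a $j$-dimensional subspace. The Courant–Fischer theorem yields the $j$th component of (2.7). ∎

The perturbations $\Delta_s$ do not appear on the right-hand side of (2.7), so their dependence on $\Omega_i$ no longer matters.

### 2.3. Many blocks

We measure the error by a function $\mu$ of one of two types:

$$\begin{aligned}&\mu(\cdot)=\sigma_j(\cdot)\ \text{for some } j\le n,&&1\le r\le p,&&\nu=1,\quad\text{or}\\&\mu(\cdot)=\|\cdot\|_F,&&r=1,&&\nu=n^{1/2}.\end{aligned}\tag{2.12}$$

**Theorem 2.6.** *Let $\delta>0$ and $1\le\ell\le n$, and let $A_0,\dots,A_t$ be a $\delta$-run with $\ell_t\le\ell$. For $\mu,r,\nu$ as in (2.12), $\tau\ge0$, and $\eta\in(0,1)$,*

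$$\Pr\Big(\mu(A_t)>\tau+28\,\nu trp\,\ell n^{1/2}\delta/\eta\ \text{ and }\ \ell_t=\ell\Big)\le\Pr\big(\mu(E_r)>\tau^r\big)+\eta.\tag{2.13}$$

*Proof.* Set

$$L=1.6\,\ell n^{1/2}/\eta,\qquad\alpha=r\delta_1\nu L,\qquad\beta=r\delta_1/(\nu L).$$

Then $\alpha\beta=r^2\delta_1^2$ and $\beta\le\alpha=\beta\nu^2L^2$. The statement is unchanged if the $A_i$, $\delta$, and $\tau$ are multiplied by a common positive constant, so we may assume that $\tau+5t\alpha=1$.

Let $\Lambda(v)=v_j$ in the first case of (2.12) and $\Lambda(v)=\sum_jv_j$ in the second. In both cases $\Lambda(\mathbf 1_n)=\nu^2$. Define

$$\Psi_k(v)=\Pr\big(\Lambda(\mathcal R_k(v))>(1+2t\alpha)^{-1}\big),$$

which is nondecreasing in $v$. With $a=(1+\alpha)(1+\beta)$, put

$$v^{(i)}=\phi_{2i\alpha}\big((\sigma(A_i)-2p\delta)_+\big),\qquad w^{(i)}=a^{t-i}\big(v^{(i)}+(t-i)\beta\mathbf 1_{n+\ell-\ell_i}\big).$$

The quantity $\Psi_{\ell-\ell_i}(w^{(i)})$ is the probability that the exact rangefinder fails on the spectrum $w^{(i)}$ using the columns that remain. We claim that it is a supermartingale.

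Condition on $\mathcal F_{i-1}$, which fixes $b_i$ and $k=\ell-\ell_i$. By Lemma 2.5 and Lemma 2.4(a), $v^{(i)}$ is bounded by a sequence distributed as $\mathcal R_{b_i}(a(v^{(i-1)}+\beta\mathbf 1_n))$. By Lemma 2.4(a), and (b) with $N=n+k+b_i$,

$$a^{t-i}\Big(\mathcal R_{b_i}\big(a(v^{(i-1)}+\beta\mathbf 1_n)\big)+(t-i)\beta\mathbf 1_{n+k}\Big)\le\mathcal R_{b_i}(w^{(i-1)}).$$

Hence, by Lemma 2.4(c),

$$\mathbb E\big(\Psi_k(w^{(i)})\mid\mathcal F_{i-1}\big)\le\mathbb E\big(\Psi_k(\mathcal R_{b_i}(w^{(i-1)}))\mid\mathcal F_{i-1}\big)=\Psi_{\ell-\ell_{i-1}}(w^{(i-1)}),$$

which proves the claim.

If $\mu(A_t)>1+2p\nu\delta$ then $\Lambda(v^{(t)})>(1+2t\alpha)^{-1}$. In the first case of (2.12) this is because $\phi_c(1)=1/(1+c)$, and in the second it is because $\phi_c(x)=x^2/(1+c)$. If also $\ell_t=\ell$, the supermartingale ends at the value $\Psi_0(v^{(t)})=1$. Thus

$$\Pr\big(\mu(A_t)>1+2p\nu\delta\ \text{ and }\ \ell_t=\ell\big)\le\Psi_\ell(w^{(0)}).\tag{2.14}$$

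Now $w^{(0)}\le a^t(\sigma^{2r}+t\beta\mathbf 1_{n+\ell})$. By Lemma 2.4(d), except with probability $\eta$,

$$\Lambda\big(\mathcal R_\ell(w^{(0)})\big)\le a^t\big(\mu(E_r)^2+t\beta L^2\nu^2\big)\le e^{2t\alpha}\big(\mu(E_r)^2+t\alpha\big).$$

This can exceed $(1+2t\alpha)^{-1}$ only if

$$\mu(E_r)^2>e^{-4t\alpha}-t\alpha\ge1-5t\alpha=\tau\ge\tau^{2r}.$$

So the right-hand side of (2.14) is at most $\Pr(\mu(E_r)>\tau^r)+\eta$. To finish, note that

$$1+2p\nu\delta=\tau+5tr(2p+1)\nu L\delta+2p\nu\delta\le\tau+17\,\nu trpL\delta\tag{2.15}$$

and that $17\times1.6<28$. ∎

Together with (2.4), the theorem gives (1.2). Letting $\delta\to0$ also compares the blocked and unblocked algorithms in exact arithmetic. Any tail bound for the exact rangefinder can now be inserted, and we give two.

**Corollary 2.7.** *Run $t$ blocks of Algorithm 1.1 with $u_i'=u_i$ satisfying (2.3), where $\ell=tb\le n-2$. For each $j$, with probability at least $1-2\eta$,*

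$$\sigma_j(A-QB)\le\big(1.6\,\ell n^{1/2}/\eta\big)^{1/p}\sigma_{\ell+j}+29\,tp^2\ell n^{1/2}\delta/\eta.\tag{2.16}$$

*For $2\le k\le\ell-2$, with probability at least $1-2\eta$, both $\|A-QB\|_F$ and $\|A_t\|_F$ are at most*

$$\Big(1+\frac k{\eta(\ell-k-1)}\Big)^{1/2}\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2}+29\,tp\,\ell n\,\delta/\eta.\tag{2.17}$$

*In particular, if (2.17) is at most $\epsilon$ then with this probability the algorithm stops within $t$ blocks.*

*Proof.* Let $W$ be an orthonormal basis for $\operatorname{range}(G)$ in (1.1), and let $Z=WW_1^{-1}[I_\ell\ 0]$. Then $E_p=(I-P_{D^pG})D^p(I-Z)$, and the first $\ell$ rows of $I-Z$ vanish. So $\sigma_j(E_p)\le\|Z\|_2\sigma_{\ell+j}^p$, and Lemma 2.3 gives

$$\Pr\big(\sigma_j(E_p)>1.6\,\ell n^{1/2}\eta^{-1}\sigma_{\ell+j}^p\big)\le\eta.\tag{2.18}$$

For the Frobenius norm, split $G$ after row $k$ into $G_1$ and $G_2$, and let $D_2=\operatorname{diag}(\sigma_{k+1},\dots,\sigma_n)$. Then

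$$\|E_1\|_F^2\le\|D_2\|_F^2+\|D_2G_2G_1^+\|_F^2,$$

and the last term has mean $k\|D_2\|_F^2/(\ell-k-1)$ [9, Thm. 9.1 and proof of Thm. 10.5]. Apply Markov's inequality to that term. Both assertions now follow from Theorem 2.6 and (2.4). ∎

With oversampling the rounding term can be reduced. In the proof of Lemma 2.4(d) we may use instead the projector $Z=GG_1^+[I_k\ 0]$, where $G_1$ is the first $k$ rows of the $(n+\ell)\times\ell$ matrix $G$. This replaces $E_r$ by $[D_2^rG_2G_1^+\ \ D_2^r]$, whose two blocks are the quantities estimated in [9]. If $\ell\ge2k$ then $\|Z\|_2\le16(n/\ell)^{1/2}$ except with probability $2e^{-\ell/128}$ [6, Thm. II.13]. The proof of Theorem 2.6 then goes through with this probability in place of $\eta$ and with $L=16(n/\ell)^{1/2}$ in (2.15).

## 3. Low precision power iteration

Rule (2.3) keeps every error small compared with the tolerance. We now show that on line 4 the errors need only be small compared with the current residual.

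### 3.1. A relative perturbation bound

Line 4 only selects the subspace $\operatorname{range}(X)$, and the accurate product on line 5 maps that subspace back into the range of the residual. As a result, errors on line 4 act multiplicatively. They change each singular value of the next residual by a small relative amount, however small that singular value is.

The proof combines the usual tangent recurrence for perturbed subspace iteration (see, for example, [10]) with a multiplicative perturbation argument in the style of [7].

**Lemma 3.1.** *Let $q\ge1$, and let $C=U\Sigma V^T$ be a full SVD with $\sigma_k(C)>0$. Let $\Omega\in\mathbb{R}^{n\times k}$, $k<n$, have full rank. Suppose that the leading $k\times k$ block $W_1$ of an orthonormal basis for $\operatorname{range}(V^T\Omega)$ satisfies $\|W_1^{-1}\|_2\le L$. Let $Y=(C+\Delta_p)(C^T+\Delta_{p-1})\cdots(C+\Delta_1)\Omega$, where, for some $\xi\le1/3$,*

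$$\|\Delta_p\|_2\le\delta,\qquad\|\Delta_s\|_2\le\frac{\xi\,\sigma_k(C)}{2pL^2},\quad s<p.$$

*Then there is a matrix $Y'=(C+\Delta')(C^TC)^q\Omega$ with $\|\Delta'\|_2\le2\delta$ such that*

$$\sigma_j\big((I-P_Y)C\big)\le(1+\xi)^2\,\sigma_j\big((I-P_{Y'})C\big)\quad\text{for all }j.\tag{3.1}$$

*Moreover,*

$$\|(I-P_Y)C\|_2\le\tfrac43L\,(\sigma_{k+1}(C)+\delta).\tag{3.2}$$

*Proof.* By an orthogonal change of bases we can take $C=\operatorname{diag}(\Sigma_1,\Sigma_2)$ with $\Sigma_1\in\mathbb{R}^{k\times k}$. Then $\Omega$ has the same range as $\left[\begin{smallmatrix}I\\T_0\end{smallmatrix}\right]$ for some $T_0$, and this matrix has norm $\|W_1^{-1}\|_2\le L$. In particular $L\ge1$.

After $s$ exact multiplications the range is that of $\left[\begin{smallmatrix}I\\T_s\end{smallmatrix}\right]$, where $T_{s+1}=\Sigma_2T_s\Sigma_1^{-1}$ and $\Sigma_2$ is transposed on alternate steps. This recurrence does not increase the 2-norm.

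We show by induction that for $s<p$ the perturbed range is that of $Z_s=\left[\begin{smallmatrix}I\\\widehat T_s\end{smallmatrix}\right]$, with $\|\widehat T_s-T_s\|_2\le s\xi/p$. This hypothesis implies $\|Z_s\|_2\le L+\xi\le\frac43L$. For $s+1<p$, write $\Delta_{s+1}Z_s=\left[\begin{smallmatrix}N_1\\N_2\end{smallmatrix}\right]$ and $\omega=\xi/(2pL^2)$. Since $p\ge3$, we have $\omega\|Z_s\|_2\le2/27$. So $\Sigma_1+N_1$ is nonsingular and $\widehat T_{s+1}=(\Sigma_2\widehat T_s+N_2)(\Sigma_1+N_1)^{-1}$. Consequently

$$\widehat T_{s+1}-\Sigma_2\widehat T_s\Sigma_1^{-1}=\big[-\Sigma_2\widehat T_s\Sigma_1^{-1}\ \ \ I\big]\,\Delta_{s+1}Z_s\,(\Sigma_1+N_1)^{-1}.$$

The right-hand side has norm at most

$$\frac{\omega\|Z_s\|_2^2}{1-\omega\|Z_s\|_2}\le2\omega L^2=\frac\xi p,$$

which completes the induction.

Now let $K=\widehat T_{p-1}-T_{p-1}$ and define the square matrices

$$F=\begin{bmatrix}0&0\\K&0\end{bmatrix},\qquad F'=\begin{bmatrix}0&0\\\Sigma_2K\Sigma_1^{-1}&0\end{bmatrix}.$$

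Both have norm at most $\xi$ and square to zero, and $C(I+F)=(I+F')C$. The matrix $I+F$ maps $\operatorname{range}((C^TC)^q\Omega)$ onto $\operatorname{range}(Z_{p-1})$. Take $\Delta'=(I-F')\Delta_p(I+F)$, which has norm at most $2\delta$. Then $\operatorname{range}(Y)=(I+F')\operatorname{range}(Y')$, so

$$(I-P_Y)C=(I-P_Y)(I+F')\,C\,(I-F)=(I-P_Y)(I+F')\,(I-P_{Y'})C\,(I-F).$$

This gives (3.1).

For (3.2), let $Z=Z_{p-1}[I\ \ 0]$, a projector of norm at most $\frac43L$. Since $(I-P_Y)(C+\Delta_p)Z=0$, we have

$$(I-P_Y)C=(I-P_Y)\big(C(I-Z)-\Delta_pZ\big),$$

and the first $k$ rows of $I-Z$ vanish. ∎

### 3.2. A precision independent of the tolerance

Lemma 3.1 applies to a whole block only if the leading $b$ singular values of the residual are not too widely spread. Otherwise we apply it to fewer columns. Such a block is partly wasted, but by (3.2) it greatly reduces the norm of the residual, so there cannot be many of them. The algorithm does not need to detect which case occurs.

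In the next theorem $g$ can be thought of as a number of guard bits.

**Theorem 3.2.** *Let $q\ge1$, $g\ge1$, $\delta>0$, $\theta,\eta\in(0,1)$, and $\ell=tb$ with $t\ge1$. Let $h=0$ if $b=1$, and otherwise let $h\ge0$ be an integer with $2^{gh}\ge\|A\|_2/\delta$. Put $t'=t+h$ and assume that $t'b\le n-2$. Run $t'$ blocks of Algorithm 1.1 with $u_i$ satisfying (2.3) and with $u_i'=u'$, where*

$$fu'\le\frac{2^{-g}\,\theta\eta^3}{100\,p\,t'\ell^3n^2}.\tag{3.3}$$

*Then for $\mu,r,\nu$ as in (2.12) and $\tau\ge0$,*

$$\Pr\Big(\mu(A_{t'})>(1+\theta)\tau+112\,\nu t'rp\,\ell n^{1/2}\delta/\eta\Big)\le\Pr\big(\mu(E_r)>\tau^r\big)+2\eta.\tag{3.4}$$

*Proof.* Set $L=2\ell n^{1/2}/\eta$, $\xi=\theta/(3t')$, and $\lambda=(1+\xi)^2$. Then $\lambda^{t'}\le e^{2\theta/3}\le1+\theta$. Define effective block sizes $b_i$, with partial sums $\ell_i$, by

$$k_i=\#\Big\{j\le b:\ \sigma_j(A_{i-1})\ge\frac{\|A_{i-1}\|_2}{2^{g+1}L}\Big\},\qquad b_i=\min(k_i,\ \ell-\ell_{i-1}).$$

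They are determined before $\Omega_i$ is drawn, and $k_i\ge1$. By Lemma 2.1, (2.5) holds with $Y$ given by (2.2). It remains true when $\Omega_i$ is replaced by its first $b_i$ columns.

If $b_i\ge1$ and $A_{i-1}\ne0$, let $\mathcal G_i$ be the event that these columns satisfy the condition $\|W_1^{-1}\|_2\le L$ of Lemma 3.1 for $C=A_{i-1}$. Otherwise let $\mathcal G_i$ be the sure event. By Lemma 2.3, given the past, $\mathcal G_i$ fails with probability at most $1.6\,b_in^{1/2}/L$. Since $\sum_ib_i\le\ell$, all the $\mathcal G_i$ hold except with probability $\eta$.

When $b_i\ge1$, Lemma 2.1 and (3.3) give, for $0<s<p$,

$$\|\Delta_s\|_2\le fu'n^{1/2}\|A_{i-1}\|_2\le fu'n^{1/2}\,2^{g+1}L\,\sigma_{b_i}(A_{i-1})\le\frac{0.16\,\theta}{pt'L^2}\,\sigma_{b_i}(A_{i-1})\le\frac{\xi\,\sigma_{b_i}(A_{i-1})}{2pL^2}.$$

So on $\mathcal G_i$, (3.1) yields

$$\sigma_j(A_i)\le\lambda\,\sigma_j\big((I-P_{Y'})A_{i-1}\big)+\delta,$$

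where $Y'$ has $b_i$ columns and is of the form (2.2) with perturbations of norm at most $2\delta$. This inequality is trivially true if $b_i=0$ or $A_{i-1}=0$.

Define $A_i'=\lambda^{-i}A_i$ on $\mathcal G_1\cap\cdots\cap\mathcal G_i$, and $A_i'=0$ elsewhere. Scaling does not change ranges, so $(A_i')$ is a $2\delta$-run with block sizes $b_i$. Apply Theorem 2.6 to this run and use $\lambda^{t'}\le1+\theta\le2$. It follows that the event in (3.4), intersected with all the $\mathcal G_i$ and with $\{\ell_{t'}=\ell\}$, has probability at most $\Pr(\mu(E_r)>\tau^r)+\eta$.

It remains to show that the event in (3.4) cannot occur if all the $\mathcal G_i$ hold and $\ell_{t'}<\ell$. For $b=1$ we always have $\ell_{t'}=\ell$, so let $b>1$. Since $\ell_{t'}<\ell$, we have $b_i=k_i$ for every $i$, and fewer than $t$ blocks have $k_i=b$. Hence more than $h$ blocks have $k_i<b$. In each of these $\sigma_{k_i+1}(A_{i-1})<\|A_{i-1}\|_2/(2^{g+1}L)$, so (3.2) and (2.5) give

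$$\|A_i\|_2\le2^{-g}\|A_{i-1}\|_2+2L\delta.$$

In every other block $\|A_i\|_2\le\|A_{i-1}\|_2+\delta$. Therefore

$$\mu(A_{t'})\le\nu\big(2^{-gh}\|A\|_2+2t'L\delta\big)\le5\nu t'\ell n^{1/2}\delta/\eta,$$

which is below the threshold in (3.4). ∎

Since $b$, $\ell$, $t'$, and $n$ are all at most $m$, condition (3.3) is met with $g+O(\log(mp/(\theta\eta)))$ significand bits, whatever the tolerance and the singular values. Table 3.1 summarizes the requirements.

**Table 3.1.** *Significand bits that suffice in block $i$, omitting an additive term $O(\log(mp/(\theta\eta)))$. Here $d_i=\log_2(1+\|A_{i-1}\|_F/\delta)$.*

| | Line 4 ($2q$ products) | Lines 5–6 (3 products) | Extra blocks |
|---|---|---|---|
| Theorem 2.6 | $d_i$ | $d_i$ | $0$ |
| Theorem 3.2, $b>1$ | $g$ | $d_i$ | $\lceil d_1/g\rceil$ |
| Theorem 3.2, $b=1$ | $0$ | $d_i$ | $0$ |

For $b=1$ the result takes a simple form.

**Corollary 3.3.** *Let $1\le k\le n-2$, $\epsilon>0$, and $\theta,\eta\in(0,1)$. There is a choice of $q=O(\theta^{-1}\log(n/\eta))$ and of the precisions such that, with probability at least $1-\eta$, $k$ steps of Algorithm 1.1 with $b=1$ give an approximation of rank at most $k$ with*

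$$\|A-QB\|_2\le(1+\theta)\sigma_{k+1}+\epsilon,$$

*while line 4 uses $O(\log(m/(\theta\eta)))$ significand bits and lines 5 and 6 of step $i$ use $\log_2(1+\sigma_i/\epsilon)+O(\log(m/(\theta\eta)))$.*

*Proof.* Let $\eta_0=\eta/(3k)$, and let $p\ge3$ be the least odd integer with $(1.6\,kn^{1/2}/\eta_0)^{1/p}\le1+\theta/3$. Set $\delta=\epsilon\eta_0/(113k^2p^2n^{1/2})$. Use the fewest bits that satisfy (2.3) and (3.3), the latter with $g=1$, $t'=\ell=k$, and with $\theta/3$ and $\eta_0$ in place of $\theta$ and $\eta$.

For each $i\le k$, apply Theorem 3.2 with $t=i$, $\mu=\sigma_1(\cdot)$, $r=p$, and $\tau=(1+\theta/3)\sigma_{i+1}$. By (2.18),

$$\|A_i\|_2+i\delta\le(1+\theta)\sigma_{i+1}+\epsilon$$

except with probability $3\eta_0$. So this holds for all $i\le k$ with probability at least $1-\eta$. The error bound follows from (2.4). The bit counts follow from (3.3), (2.3), and $\|A_{i-1}\|_F\le n^{1/2}(2\sigma_i+\epsilon)$. ∎

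### 3.3. Sharpness

Three features of the results are unavoidable in an analysis that uses only (2.2), (2.5), and normwise bounds on the perturbations. The following examples concern this error model, and we do not claim that a particular arithmetic realizes them.

- *The factor $n^{1/2}/\eta$.* Let $A=\sigma e_1e_1^T$, $b=t=1$, and $\Omega_1=\omega$, so that $E_r=0$. If $\sigma|\omega_1|\le\delta\|\omega\|_2$ then $\Delta_1=-A\omega\omega^T/(\omega^T\omega)$ is admissible. It gives $Y=0$, so the residual can keep the norm $\sigma$. This event has probability of order $\min(1,n^{1/2}\delta/\sigma)$.

- *The accurate product on line 5.* Let $A=e_1e_1^T$, $b=1$, and $q\ge1$, and let line 4 be exact. The perturbation $\Delta_p=\delta e_2e_1^T$ leaves a residual of norm $\delta/(1+\delta^2)^{1/2}$, whereas the exact residual is zero. So the precision of this product must follow the tolerance if the rank is not to grow.

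- *The extra blocks.* Let $A=\operatorname{diag}(1,\zeta,\dots,\zeta^{b-1},0,\dots,0)$ with $\zeta=fu'<1$ and $q\ge1$. One exact block leaves no residual. However, $\Delta_1$ can delete all but the largest singular value of each residual, so that $\|A_i\|_2=\zeta^i$ for all $i<b$.

## 4. Concluding remarks

We have shown that the blocked randomized rangefinder, run in decreasing precision, retains the a priori guarantees that come from the exact unblocked rangefinder, up to an additive term that grows only polynomially with the number of blocks. Each inexact block is dominated by an exact step on a slightly raised spectrum, and all these shifts can be moved to the start of the computation. We have also shown that the power iterations, which dominate the flop count for $q\ge2$, can use a precision that is independent of the tolerance and of the singular values, at the cost of a factor $1+\theta$ and, when $b>1$, some extra blocks.

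Our comparisons are in distribution, and we do not claim that the computed and exact runs stay close for the same test matrices. The bounds allow for worst-case rounding errors, and their polynomial factors, particularly in (3.3), are too large to certify half precision for realistic dimensions. We have not tested the precision rules experimentally. It remains open whether a probabilistic model of rounding errors removes the factor $n^{1/2}/\eta$, and whether the results extend to structured test matrices.
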